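# Deriving Partial Information Decomposition for affine stable systems from a single quotient

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial information decomposition (PID) splits what two sources know about a target into unique, redundant, and synergistic parts. It can rarely be computed exactly. Goswami and Merkley extended the Gaussian solution to affine systems with stable noise, showing that one unique information vanishes under two inequalities on the parameters. We prove this theorem at full strength by dividing one characteristic function by another. In linear coordinates the stable laws form the cone $|v|\le u$, and the two inequalities say that the quotient lies in this cone. The proof needs no scaling or summation lemmas, no normalized copies of the sources, and no separate boundary case. We also show that the inequalities are necessary for non-Gaussian noise and a target of full support. A quotient of power series gives a short proof of their multivariate Poisson theorem. Their two multivariate continuous extensions are false as stated for every stability index below 2, and we give counterexamples.

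## 1 Introduction

Bivariate PID [2] addresses the question: *which part of the information about a target $M$ belongs to a source $X$, which to a source $Y$, and which to both?* Its answer has four terms: (i) information unique to $X$, (ii) information unique to $Y$, (iii) redundant information, and (iv) synergistic information. The framework is used in neuroscience and machine learning, and [4] surveys its many definitions.

The widely used BROJA definition [3] involves an optimization over joint distributions, and exact solutions are scarce. They are known for Gaussian systems [5, 6, 7] and for some Poisson and multinomial systems [8]. Goswami and Merkley [1] added several families. Their main theorem [1, Theorem 1] carries the scalar Gaussian result over to stable noise of any index and skewness. Its proof, the only one we know for unequal skewness, normalizes both sources and tracks the stable parameters along a five-term Markov chain.

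We work instead with the quotient of two transforms. Comparing location families through a convolution factor is a classical idea, due to Boll [9] and developed in [10, 11, 12]. For noises that differ only in scale, it reduces to the self-decomposability of stable laws. Our observation is that, in suitable coordinates, the hypothesis of [1] can be read directly off the quotient. Theorem numbers below follow [1]. Our contributions are:

1. We prove Theorem 1 by one division, using only the formula that defines stable laws (Sec. 4.1, Appx. A). We also prove a converse.

2. We disprove Theorems 2 and 3 of [1] for every $\alpha<2$, and prove them when $\alpha=2$ or $Y$ is scalar (Sec. 4.2).

3. We prove the discrete Theorems 4 and 5 by division as well (Secs. 4.3 and 4.4). For Theorem 5, one explicit channel replaces four lemmas.

## 2 Background

**Notation**: We write $\phi_{Z|m}(t)=\mathbb E[e^{itZ}\mid M=m]$ and set $\operatorname{sgn}(0)=0$. For a vector $x$ of nonnegative integers, $|x|=\sum_i x_i$ and $z^x=\prod_i z_i^{x_i}$.

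**PID Background**: Let $\Delta_P$ be the set of laws $Q(M,X,Y)$ with the same $(M,X)$ and $(M,Y)$ marginals as $P$. The BROJA unique information is

$$UI(M;Y\backslash X)=\inf_{Q\in\Delta_P} I_Q(M;Y|X). \tag{1}$$

Suppose it vanishes and the mutual informations are finite. Then the redundancy is $I(M;Y)$, the information unique to $X$ is $I(M;X)-I(M;Y)$, and the synergy is $I_P(M;Y|X)$.

**Stable distribution family**: We use three classes.

(i) *Continuous stable distributions.* Let $\alpha\in(0,2]$, $|\beta|\le1$, $\gamma>0$ and $\mu\in\mathbb R$. As in [1, 13], $p_{CS}(\alpha,\beta,\gamma,\mu)$ is the law with characteristic function

$$\exp\{i\mu t-u|t|^\alpha+iv\,\omega(t)\},\qquad u=\gamma^\alpha,\quad v=\beta\gamma^\alpha, \tag{2}$$

where $\omega(0)=0$ and

$$\omega(t)=\begin{cases}\tan(\pi\alpha/2)\operatorname{sgn}(t)|t|^\alpha,&\alpha\ne1,\\ -\frac2\pi\, t\log|t|,&\alpha=1.\end{cases}$$

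Thus *(2) is a characteristic function whenever $|v|\le u$*, with $u=v=0$ giving a point mass. These coordinates are standard: for $\alpha<2$, the numbers $u\pm v$ are proportional to the two weights of the Lévy measure [14]. Directly from the definition of $\omega$, for all real $r$ and $t$,

$$\omega(rt)=\operatorname{sgn}(r)|r|^\alpha\,\omega(t)+k_rt, \tag{3}$$

where $k_r=0$ if $\alpha\neq1$ and $k_r=\omega(r)$ if $\alpha=1$.

(ii) *Discrete stable distributions* [15]. For $\nu\in(0,1]$ and $\tau\ge0$, the law $P_{DS}(\nu,\tau)$ has generating function $\exp\{-\tau(1-z)^\nu\}$.

(iii) *Multivariate Poisson distributions.* Take independent $N_S\sim\text{Poisson}(\lambda_S)$, indexed by the sets $S\subseteq\{1,\dots,d\}$ with $1\le|S|\le d'$. The vector with coordinates $\sum_{S\ni i}N_S$ is multivariate Poisson of order $d'$.

## 3 A quotient condition for zero unique information

If $\Delta_P$ contains a Markov chain $M\to X\to Y$, this chain has $I_Q(M;Y|X)=0$. It therefore attains the infimum in (1), and $UI(M;Y\backslash X)=0$. As in [1], the task is to find such a chain. We use the elementary half of the classical convolution criterion.

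**Proposition 1.** *Let $X'$ be obtained from $X$ by a channel that does not depend on $M$. If $\phi_{Y|m}=q\,\phi_{X'|m}$ for one characteristic function $q$ and all $m$, then $\Delta_P$ contains a Markov chain $M\to X\to Y$. The same holds for generating functions.*

*Proof.* Draw $\epsilon$ with transform $q$, independently of $(M,X,X')$. Then $M\to X\to X'+\epsilon$ is a Markov chain. Given $M=m$, the variable $X'+\epsilon$ has the same transform as $Y$. $\square$

## 4 Computing PID for stable distributions by division

For example, let $P(X|M)=\mathcal N(M,\sigma_X^2)$ and $P(Y|M)=\mathcal N(M,\sigma_Y^2)$. Then

$$\phi_{Y|m}(t)/\phi_{X|m}(t)=\exp\{-(\sigma_Y^2-\sigma_X^2)t^2/2\}.$$

The target cancels, and the condition $\sigma_X\le\sigma_Y$ says that what remains is a characteristic function. Theorems 1 and 4 follow this pattern. Theorem 5 uses a quotient of normalizing constants.

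### 4.1 PID of the univariate continuous stable system

Let $M$ have any law on $\mathbb R$, let $a,b,c,d\in\mathbb R$, and suppose that

$$
\begin{aligned}
P(X|M)&=p_{CS}(\alpha,\beta_X,\gamma_X,aM+b),\\
P(Y|M)&=p_{CS}(\alpha,\beta_Y\operatorname{sgn}(ac),\gamma_Y,cM+d).
\end{aligned}\tag{4}
$$

Put $\theta=\big(\gamma_X|c|/(\gamma_Y|a|)\big)^\alpha$, with $\theta=0$ when $c=0$.

**Theorem 1** (Goswami and Merkley). *In the system (4), assume $|a|/\gamma_X\ge|c|/\gamma_Y$ and*

$$1-\beta_Y\ge\theta(1-\beta_X),\qquad 1+\beta_Y\ge\theta(1+\beta_X). \tag{5}$$

*Then some $Q\in\Delta_P$ is a Markov chain $M\to X\to Y$, and $UI(M;Y\backslash X)=0$.*

*Proof.* The proof is in Appx. A. There (5) appears as the condition $|v|\le u$ for the quotient. $\square$

The proof in [1, Appx. F] imports two lemmas, on affine images and on sums of stable variables. It builds a chain $M\to X\to X'\to Y'\to Y$, correcting the location at each rescaling when $\alpha=1$. It then proposes a skewness for the added noise, shows that this skewness lies in $[-1,1]$, and recomputes the parameters of the sum. The proposed skewness has a zero denominator at $\theta=1$, so that case needs a second construction.

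The quotient removes these steps. The noise is defined by division, so the law of the sum is automatically correct. We never solve for its skewness, so $\theta=1$ is not special. The corrections at $\alpha=1$ collect into one constant whose value is irrelevant.

The resulting channel, which rescales $X$ and adds independent noise, is the one in [1]. The next result shows that no proof of the full theorem can use a different channel. It is a form of Boll's criterion [9, 11] and is not used to prove Theorem 1.

**Proposition 2.** *In the system (4), let $a\ne0$ and let $M$ have support $\mathbb R$. Then $\Delta_P$ contains at most one Markov chain $M\to X\to Y$. If it contains one and $\alpha<2$, then (5) holds.*

### 4.2 PID of the multivariate continuous stable systems

After invertible affine changes of the sources, Systems 1 and 2 of [1] take the form

$$X=h_XM+Z_X\in\mathbb R^{d_X},\qquad Y=h_YM+Z_Y\in\mathbb R^{d_Y}.$$

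Each noise is independent of $M$ and has characteristic function $\exp(-\|t\|_p^\alpha)$, where $p=\alpha$ in System 1 and $p=2$ in System 2. Put

$$\rho_X=\max\{w^Th_X:\|w\|_p=1\},$$

and define $\rho_Y$ likewise. So $\rho_X=\|h_X\|_{p/(p-1)}$ for $p>1$, and $\rho_X=\|h_X\|_\infty$ for $p\le1$. Theorems 2 and 3 of [1] assert that $\rho_X\ge\rho_Y$ gives a Markov chain $M\to X\to Y$ in $\Delta_P$.

**Proposition 3.** *The following hold in both systems.*

*(a) The assertion is true if $\alpha=2$ or $d_Y=1$.*

*(b) For every $\alpha\in(0,2)$, there is an instance with $d_X=1$, $d_Y=2$ and $\rho_X>\rho_Y$ in which $UI(M;Y\backslash X)>0$.*

*Proof.* The proof is in Appx. C. $\square$

The gap in [1] lies in its equations (126) and (164). The functions there are taken to be characteristic functions because their restrictions to lines through the origin are. That does not imply positive definiteness on $\mathbb R^{d_Y}$.

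### 4.3 PID of the univariate discrete stable system

Let $M>0$ and $a,b,c,d>0$, with $P(X|M)=P_{DS}(\nu,aM+b)$ and $P(Y|M)=P_{DS}(\nu,cM+d)$.

**Theorem 4** (Goswami and Merkley). *If $a\ge c$ and $a/b\ge c/d$, then some $Q\in\Delta_P$ is a Markov chain $M\to X\to Y$, and $UI(M;Y\backslash X)=0$.*

*Proof.* The proof is in Appx. D. It is the construction of [1], written as a quotient. $\square$

### 4.4 PID of the multivariate Poisson system

Let $M>0$. Given $M=m$, let $X$ and $Y$ be multivariate Poisson of orders $d_X'$ and $d_Y'$. Their rates are $\gamma_S^Xm^{|S|}$ and $\gamma_S^Ym^{|S|}$, with all coefficients positive. Put $\Gamma_j^X=\sum_{|S|=j}\gamma_S^X$, which is zero for $j>d_X'$, and define $\Gamma_j^Y$ likewise.

**Theorem 5** ([1]; see also [8]). *If $d_X'\ge d_Y'$ and $\Gamma_j^X\ge\Gamma_j^Y$ for all $j\le d_Y'$, then some $Q\in\Delta_P$ is a Markov chain $M\to X\to Y$, and $UI(M;Y\backslash X)=0$.*

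*Proof.* The proof is in Appx. E. $\square$

The proofs in [1, 8] resample the hidden variables $N_S$ and thin them order by order. Our channel draws $Y$ directly from the total count $|X|$. It follows the idea of thinning by conditioning on a sufficient statistic [17]. Comparing exponential families by factorization goes back at least to Ehm and Müller [16].

## 5 PID from data thinning and data fission

The last two theorems of [1], based on [18, 19], have the channel built into their hypotheses. We claim no simplification of them.

In Theorem 6, the summands $X_1,X_2$ are conditionally independent, with parameters $\gamma\delta_m^X$ and $(1-\gamma)\delta_m^X$ in a convolution-closed family. The law of $X_1$ given their sum is assumed not to depend on $m$. Hence $(M,X_1+X_2,X_1)$ is the required chain when $\delta_m^Y=\gamma\delta_m^X$. This is the relation that the proof in [1] needs, although its statement prints the superscripts the other way round.

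In Theorem 7, $P(Y|M)$ is by definition the result of passing $X$ through a channel that does not depend on $M$.

## 6 Discussion and Limitations

The hypotheses of Theorems 1, 4 and 5 each express the positivity of a quotient. For Theorem 1, the only outside fact needed is that stable laws exist, which the statement already presupposes.

**Limitations and Future Work**: Proposition 2 assumes that $M$ has full support, and we do not determine the exact condition for smaller supports. Proposition 3 does not give a replacement criterion for vector $Y$ when $\alpha<2$. We do not treat the upper bound of [1, Sec. 6].

## A Proof of Theorem 1

Let $r=c/a$, with $r=0$ if $c=0$. This is well defined because $a=0$ forces $c=0$. Put $s=\operatorname{sgn}(r)=\operatorname{sgn}(ac)$. Since $ra=c$ and $|r|^\alpha\gamma_X^\alpha=\theta\gamma_Y^\alpha$, equations (2) and (3) give

$$
\begin{aligned}
\phi_{Y|m}(t)&=\exp\big\{i(cm+d)t-\gamma_Y^\alpha\big(|t|^\alpha-is\beta_Y\omega(t)\big)\big\},\\
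\phi_{rX|m}(t)&=\exp\big\{i(cm+d_0)t-\theta\gamma_Y^\alpha\big(|t|^\alpha-is\beta_X\omega(t)\big)\big\},
\end{aligned}
$$

where $d_0=rb+k_r\beta_X\gamma_X^\alpha$. Their quotient $q$ does not depend on $m$. It has the form (2), with

$$\mu=d-d_0,\qquad u=\gamma_Y^\alpha(1-\theta),\qquad v=s\gamma_Y^\alpha(\beta_Y-\theta\beta_X). \tag{6}$$

Hypothesis (5) reads $|\beta_Y-\theta\beta_X|\le1-\theta$, so $|v|\le u$. Hence $q$ is a characteristic function, and Proposition 1 applies with $X'=rX$. $\square$

## B Proof of Proposition 2

We use two classical results.

- *Wiener's theorem* [20]: if the Fourier transform of $f\in L^1(\mathbb R)$ has no real zero, the translates of $f$ span a dense subspace of $L^1(\mathbb R)$.
- *The classification of stable laws* [13]: suppose that, for every $n$, the $n$-fold convolution of a nondegenerate law is its image under an increasing affine map. Then its characteristic function has the form (2) for some index in $(0,2]$, with $|v|\le u$.

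The identity $\phi_{Y|m}=q\,\phi_{rX|m}$ of Appx. A holds whether or not (5) does.

**Part 1: Uniqueness.** Let $Q\in\Delta_P$ be a Markov chain $M\to X\to Y$. Fix $t$ and define the bounded function

$$g(x)=\mathbb E_Q[e^{itY}\mid X=x]-q(t)e^{itrx}.$$

Let $f$ be the density of $p_{CS}(\alpha,\beta_X,\gamma_X,b)$. By the Markov property, for $P$-almost every $m$,

$$\int g(x)f(x-am)\,dx=\phi_{Y|m}(t)-q(t)\phi_{rX|m}(t)=0.$$

The integral is continuous in $m$ and $M$ has full support, so it vanishes for every $m$. Wiener's theorem gives $g=0$ almost everywhere. Therefore $\mathbb E_Q[e^{it(Y-rX)}\mid M,X]=q(t)$ almost surely, for each $t$. So $Y-rX$ is independent of $(M,X)$ and has characteristic function $q$. This determines $Q$.

**Part 2: Necessity.** Let $\alpha<2$, so that $\omega$ is not linear. By Part 1, $q$ is a characteristic function, so $u\ge0$ in (6).

If $u=0$, then $|q|\equiv1$. The law is then a point mass, which forces $v=0$.

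If $u>0$, then (3) gives $q(t)^n=q(n^{1/\alpha}t)e^{ic_nt}$ for real constants $c_n$. By the classification, $q$ also has the form (2) with parameters $\alpha',u',v',\mu'$ satisfying $|v'|\le u'$. Comparing moduli gives $\alpha'=\alpha$ and $u'=u$. Comparing continuous logarithms shows that $(v-v')\omega$ is linear, so $v=v'$.

In both cases $|v|\le u$, which is (5) when $c\ne0$. When $c=0$, (5) holds trivially. $\square$

## C Proof of Proposition 3

**Part (a).** If $\rho_X=0$, then $h_Y=0$, and we draw $Y$ independently of $(M,X)$. Otherwise let $w$ attain $\rho_X$, and put $X'=h_Yw^TX/\rho_X$. Then

$$\phi_{Y|m}(t)/\phi_{X'|m}(t)=\exp\big\{-\|t\|_p^\alpha+|t^Th_Y|^\alpha/\rho_X^\alpha\big\}.$$

The exponent is nonpositive because $|t^Th_Y|\le\rho_Y\|t\|_p$. It is a quadratic form if $\alpha=2$, and a multiple of $|t|^\alpha$ if $d_Y=1$. In either case the quotient is a characteristic function. Proposition 1, whose proof is unchanged for vectors, now applies.

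**Part (b).** Let $M$ be uniform on $\{0,1,\sqrt2\}$, and write $Z_Y=(Z_1,Z_2)$. Choose $h_Y$, $U$ and $W$ as follows.

| System | $h_Y$ | $U$ | $W$ | $-\log\mathbb Ee^{i(U+W)}$ | $-\log(\mathbb Ee^{iU}\,\mathbb Ee^{iW})$ |
|---|---|---|---|---|---|
| 1, $\alpha\le1$ | $(1,1)$ | $Z_1$ | $Z_2-Z_1$ | $1$ | $3$ |
| 1, $\alpha>1$ | $(1,1)$ | $(Z_1+Z_2)/2$ | $(Z_2-Z_1)/2$ | $1$ | $2^{2-\alpha}$ |
| 2 | $(1,0)$ | $Z_1$ | $Z_2$ | $2^{\alpha/2}$ | $2$ |

In each row, $(M+U,W)$ is an invertible linear image of $Y$, and $U\sim p_{CS}(\alpha,0,1/\rho_Y,0)$. The last two columns differ for $\alpha<2$, so $U$ and $W$ are dependent.

The pair $(U,W)$ has an integrable characteristic function, hence a continuous density $f$. The density $f_U$ of $U$ is also continuous. It is positive, since symmetric stable laws are scale mixtures of centered Gaussians [13].

Suppose $I(M;W|M+U)=0$. Then $f(x-m,w)/f_U(x-m)$ is the same for $m=0,1,\sqrt2$. This holds almost everywhere, and hence everywhere by continuity. So the continuous function $x\mapsto f(x,w)/f_U(x)$ has periods $1$ and $\sqrt2$, and must be constant. This makes $U$ and $W$ independent, a contradiction. Therefore

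$$I(M;Y)=I(M;M+U)+I(M;W|M+U)>I(M;M+U).$$

The posterior of $M$ given $\lambda M+U=x$ is proportional to $f_U(x-\lambda m)$. It is continuous in $(\lambda,x)$, and its entropy is at most $\log 3$. By dominated convergence, $I(M;\lambda M+U)$ is continuous in $\lambda$. We may therefore fix $\lambda>1$ with $I(M;\lambda M+U)<I(M;Y)$.

Put $X=\rho_Y(\lambda M+U)$. Its noise has unit scale, so $\rho_X=\lambda\rho_Y>\rho_Y$. Yet every $Q\in\Delta_P$ satisfies

$$I_Q(M;Y|X)=I_Q(M;[X,Y])-I(M;X)\ge I(M;Y)-I(M;X)>0.$$

The lower bound does not depend on $Q$, so $UI(M;Y\backslash X)>0$. $\square$

## D Proof of Theorem 4

Given $X$, draw $X'\sim\text{Binomial}(X,\eta)$ with $\eta=(c/a)^{1/\nu}\le1$. Then

$$\mathbb E[z^{X'}\mid M=m]=\mathbb E[(1-\eta(1-z))^X\mid M=m]=\exp\{-(cm+bc/a)(1-z)^\nu\}.$$

Dividing the conditional generating function of $Y$ by this leaves $\exp\{-(d-bc/a)(1-z)^\nu\}$. This is a generating function because $d\ge bc/a$, so Proposition 1 applies. $\square$

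## E Proof of Theorem 5

Define coefficients $f_X(x)\ge0$ and $a_n>0$ by

$$\exp\Big\{\sum_S\gamma_S^X\prod_{i\in S}z_i\Big\}=\sum_xf_X(x)z^x,\qquad A_X(m)=\exp\Big\{\sum_j\Gamma_j^Xm^j\Big\}=\sum_na_nm^n.$$

Define $f_Y$ and $A_Y$ likewise. Setting every $z_i=m$ in the first series gives the second.

Given $M=m$, the generating function of $X$ is the first series evaluated at $mz$, divided by $A_X(m)$. The same holds for $Y$. Hence

$$P(|X|=n\mid m)=\frac{a_nm^n}{A_X(m)},\qquad P(Y=y\mid m)=\frac{f_Y(y)m^{|y|}}{A_Y(m)}.$$

By hypothesis, the quotient

$$\frac{A_X(m)}{A_Y(m)}=\exp\Big\{\sum_j(\Gamma_j^X-\Gamma_j^Y)m^j\Big\}=\sum_{k\ge0}q_km^k$$

has nonnegative coefficients. Put $q_k=0$ for $k<0$, and define

$$Q(y\mid x)=f_Y(y)\,q_{|x|-|y|}\big/a_{|x|}.$$

Comparing coefficients of $m^{|x|}$ in $A_X=A_Y\cdot(A_X/A_Y)$ shows that these numbers sum to one over $y$. The output of this channel has conditional law

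$$\sum_n\frac{a_nm^n}{A_X(m)}\cdot\frac{f_Y(y)\,q_{n-|y|}}{a_n}=\frac{f_Y(y)m^{|y|}}{A_X(m)}\sum_kq_km^k=P(Y=y\mid m).$$

So $P(M,X)\,Q(Y|X)$ is a Markov chain in $\Delta_P$. $\square$
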